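# The Price of Interval Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much accuracy must be lost when each regression label is replaced by an interval that contains it, and which training objective loses no more than this. Existing guarantees concern the minimum of the loss over the interval (projection) or its maximum (minmax). First, we show that the optimal choice is the *average*. For a convex loss and a convex hypothesis class, minimizing the average loss gives an excess error of at most the Jensen gap of the loss at the interval width. No learner can guarantee a smaller function of the width, and only uniform averaging achieves this for all losses. For absolute error, the price is half the mean width, while projection and minmax can each pay the full width. The same objective halves the interval term in the known bounds for Lipschitz classes. Second, for absolute error and nonconvex classes, we find the exact price for an ensemble of $k$ hypotheses, for every $k$. Finally, for the $L_p$ loss, we show that agnostic learning costs more than realizable learning exactly when $p>2$, and that staying inside a convex class costs extra exactly when $p>3$.

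## 1 Introduction

In many regression tasks, a label is easier to bracket than to measure. An annotator may report an age range, and an analyst may report a range of ice concentrations. The learner sees only these intervals but is evaluated against the exact values.

Pukdee et al. (2025) studied this problem with no model of how the intervals are generated. They analyzed two objectives. The *projection* loss compares a prediction with the closest point of the interval, and the *minmax* loss compares it with the farthest point. Their generalization bounds contain an irreducible term equal to the mean width of the intervals, after these have been shortened using smoothness.

In this work, we ask whether the full width has to be paid, and whether either extreme is the right objective. The midpoint of an interval is within half a width of the label, so one may hope to pay half. However, no interval is available at test time, and a hypothesis fitted to the midpoints can lose the other half. We show that this second loss is avoidable, even in the agnostic setting, and we determine the exact price for general convex losses.

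### 1.1 Summary of contributions

Let $W$ be the interval width and let $\mathrm{OPT}$ be the smallest error in the class.

- First, we show that over any convex class, the loss averaged uniformly over the interval gives error $\mathrm{OPT}+\mathbb E[J(W)]$, up to the usual supervised estimation error (Theorem 4.1). Here $J$ is the Jensen gap of the loss, and $J(w)=w/2$ for absolute error. No learner improves on $J$ (Theorem 4.2), and no other averaging distribution attains it for all losses (Proposition 3.5).
- Second, we apply this objective to the reduced intervals of Pukdee et al. (2025). This halves the width term in both of their main bounds. It also replaces their sampling term $\Gamma(\tau)/\sqrt n$ by $\Gamma(\tau)/n$ plus the supervised estimation error (Theorem 4.3).
- Third, for absolute error and an arbitrary class, we show that the optimal price for an ensemble of $k$ hypotheses is $\kappa_k\mathbb E[W]$, where $\kappa_1,\kappa_2,\ldots=1,\frac23,\frac23,\frac35,\frac35,\ldots$ (Theorem 5.1 and Proposition 5.2). It is attained by adding a diversity reward to the projection loss.
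- Together with Theorem 5.3, these results give the following optimal coefficients of $\mathbb E[W^p]$ for the loss $|z-y|^p$ and convex classes. Here $c_p=\max_{t\in[0,1]}\{t(1-t)^p+(1-t)t^p\}$.

| Setting | $1\le p\le2$ | $2<p\le3$ | $p>3$ |
|---|---|---|---|
| Realizable, any predictor | $2^{-p}$ | $2^{-p}$ | $2^{-p}$ |
| Realizable, predictor in the class | $2^{-p}$ | $2^{-p}$ | $c_p>2^{-p}$ |
| Agnostic, either kind of predictor | $2^{-p}$ | $\infty$ | $\infty$ |

### 1.2 Related work

Cheng et al. (2023) proved that the projection loss is consistent under realizability and a small ambiguity degree. They also considered midpoint labels and the average of the two endpoint losses. For absolute error, these are equivalent to minmax and projection, respectively. To our knowledge, the bounds of Pukdee et al. (2025) are the best available without the ambiguity assumption.

The average loss itself is a known baseline. Cabannes et al. (2020) compare the infimum, average and supremum losses for partial labels and argue for the infimum. Alkaee Taleghan et al. (2026) treat intervals as uniform distributions in order to model expert disagreement. Our contribution is the worst-case optimality of averaging. For squared loss, averaging is regression on midpoints (Cabannes et al., 2020), so our realizable bound in that one case follows from the classical nonexpansiveness of Euclidean projection.

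In optimal recovery, any data-consistent function is optimal within a factor of two, and the midpoint of the two envelopes is exactly optimal for the class of all Lipschitz functions (see Krieg and Ullrich, 2026). Our results apply to general classes and allow misspecification.

Several of our tools are classical. Lemma 3.3 says that the slope of a chord is an approximate subgradient (see Hiriart-Urruty and Lemaréchal, 1993). The constant $c_p$ is the largest $p$-th absolute central moment on $[0,1]$ (Egozcue et al., 2012). Section 5 uses the counting argument of Plotkin (1960) and exchange arguments in the spirit of Bădoiu and Clarkson (2008).

### 1.3 Preliminaries and notation

Let $f^*:\mathcal X\to\mathbb R$ be the target and $\mathcal F$ a hypothesis class. We write $\operatorname{err}(f)=\mathbb E[\ell(f(X),f^*(X))]$ and $\mathrm{OPT}=\min_{f\in\mathcal F}\operatorname{err}(f)$. The setting is *realizable* if $f^*\in\mathcal F$.

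**Assumption 1.** The loss is $\ell(z,y)=\psi(z-y)$, where $\psi:\mathbb R\to[0,\infty)$ is convex, vanishes exactly at $0$, and grows at most polynomially.

**Interval targets.** We observe i.i.d. copies $(x_i,l_i,u_i)_{i=1}^n$ of $(X,L,U)$, where $L\le f^*(X)\le U$. The labels $y_i=f^*(x_i)$ are hidden. We set $W=U-L$ and $w_i=u_i-l_i$. All hypotheses and endpoints take values in a common interval of length $B$, and $G$ is the Lipschitz constant of $\psi$ on $[-B,B]$. We assume measurability and that the optima over $\mathcal F$ below are attained.

Let $\widehat{\operatorname{err}}(f)=\frac1n\sum_i\ell(f(x_i),y_i)$, and let $R_n(\mathcal F)$ be the Rademacher complexity. By the standard uniform convergence bound and the contraction lemma (Mohri et al., 2018), with probability at least $1-\delta$,

$$
\sup_{f\in\mathcal F}|\operatorname{err}(f)-\widehat{\operatorname{err}}(f)|\le\varepsilon_n:=2GR_n(\mathcal F)+GB\sqrt{\frac{\ln(2/\delta)}{2n}}. \tag{1}
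$$

This event concerns the hidden labels and does not involve the intervals.

## 2 Learning from intervals using an average loss

The projection and minmax losses are

$$
\pi_\ell(z,l,u)=\min_{y\in[l,u]}\ell(z,y),\qquad \rho_\ell(z,l,u)=\max_{y\in[l,u]}\ell(z,y).
$$

We begin by showing that both can pay the full width, however ties are broken.

**Proposition 2.1.** *Let $\ell$ be the absolute loss and $\mathcal F$ the class of constants in $[0,1]$. For each of $\pi_\ell$ and $\rho_\ell$ and every $c<1$, there is a distribution on which the population minimizer $f$ is unique and $\operatorname{err}(f)>\mathrm{OPT}+c\,\mathbb E[W]$.*

*Proof.* Take two inputs. The first has mass $\theta\in(0,1/2)$ and interval $\{0\}$. The second has interval $[0,1]$, so $\mathbb E[W]=1-\theta$.

Projection returns $0$. If the second label is $1$, its excess error is $1-2\theta$, and we take $\theta$ close to $0$.

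Minmax returns the median of the midpoints, which is $1/2$. If the second label is $0$, its excess error is $1/2$, and we take $\theta$ close to $1/2$. ∎

In the first example, only one hypothesis lies inside the intervals. Hence the constrained minmax objective of Pukdee et al. (2025) also returns $0$, as do both of their pseudo-label objectives when built from projection minimizers.

We consider instead the **average loss**

$$
\alpha_\ell(z,l,u)=\int_0^1\ell\big(z,\,l+t(u-l)\big)\,dt,
$$

and the objective

$$
\min_{f\in\mathcal F}\ \sum_{i=1}^n\alpha_\ell(f(x_i),l_i,u_i). \tag{2}
$$

This objective is convex in $f$. A stochastic gradient is obtained by drawing a fresh uniform label from the interval. For absolute error and an interval with midpoint $c$ and width $w>0$,

$$
\alpha_\ell(z,l,u)=\begin{cases}(z-c)^2/w+w/4,& z\in[l,u],\\ |z-c|,&\text{otherwise.}\end{cases}
$$

This is a Huber loss whose quadratic region is the observed interval.

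## 3 Properties of a hypothesis that minimizes the average loss

We do not assume that labels are uniform in their intervals. The average loss is useful because its derivative is the slope of a chord of $\psi$, and that chord bounds the loss against every label in the interval. The following quantities measure how far a chord can lie above $\psi$.

**Definition 3.1 (Jensen gap).** For $w\ge0$, let

$$
J(w)=\sup_{a\in\mathbb R,\ t\in[0,1]}\big\{(1-t)\psi(a)+t\psi(a+w)-\psi(a+tw)\big\}.
$$

The *centered* gap is obtained by requiring $a+tw=0$:

$$
J_0(w)=\max_{t\in[0,1]}\big\{(1-t)\psi(-tw)+t\psi((1-t)w)\big\}.
$$

**Proposition 3.2.** *Let $\psi(r)=|r|^p$ with $p\ge1$, and let $w>0$. Then $J(w)=(w/2)^p$ for $p\le2$, and $J(w)=\infty$ for $p>2$. Moreover, $J_0(w)=c_pw^p$, where $c_p=2^{-p}$ for $p\le3$ and $c_p>2^{-p}$ for $p>3$. For all $p$, we have $c_p\ge1/(e(p+1))$.*

The proof is in Appendix B.1. Our key step is a pointwise inequality.

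**Lemma 3.3.** *Let $w=u-l>0$ and $z\in\mathbb R$, and let $s$ be the derivative of $\alpha_\ell(\cdot,l,u)$ at $z$. For every $y\in[l,u]$ and every $z'\in\mathbb R$,*

$$
\ell(z,y)\le\ell(z',y)+J(w)+s(z-z').
$$

*If $z'=y$, then $J$ can be replaced by $J_0$.*

*Proof.* Since $\alpha_\ell(z,l,u)=\frac1w\int_{z-u}^{z-l}\psi(r)\,dr$, we have

$$
s=\frac{\psi(z-l)-\psi(z-u)}{w}.
$$

Let $C$ be the affine function that agrees with $\psi$ at $z-u$ and $z-l$. Its slope is $s$. By convexity, $C\ge\psi$ on $[z-u,z-l]$ and $C\le\psi$ outside it. Definition 3.1 therefore gives $C\le\psi+J(w)$ on all of $\mathbb R$, and $C(0)\le J_0(w)$. Since $z-y\in[z-u,z-l]$,

$$
\psi(z-y)\le C(z-y)=C(z'-y)+s(z-z').
$$

Both claims follow. ∎

The last term in Lemma 3.3 does not depend on the hidden label. At a minimizer of (2), its sum over the sample is nonpositive.

**Theorem 3.4.** *Let $\mathcal F$ be convex and let $\hat f$ minimize (2). For every $g\in\mathcal F$ and every choice of $\tilde y_i\in[l_i,u_i]$,*

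$$
\sum_i\ell(\hat f(x_i),\tilde y_i)\le\sum_i\ell(g(x_i),\tilde y_i)+\sum_iJ(w_i). \tag{3}
$$

*If $\tilde y_i=g(x_i)$ for all $i$, then $J$ can be replaced by $J_0$.*

*Proof.* Put $z_i=\hat f(x_i)$ and $z_i'=g(x_i)$. Let $D_i$ be the right derivative at $\theta=0$ of $\alpha_\ell(z_i+\theta(z_i'-z_i),l_i,u_i)$. The segment from $\hat f$ to $g$ lies in $\mathcal F$, so $\sum_iD_i\ge0$. For each $i$,

$$
\ell(z_i,\tilde y_i)\le\ell(z_i',\tilde y_i)+J(w_i)-D_i.
$$

When $w_i>0$, this is Lemma 3.3. When $w_i=0$, it follows from the convexity of $\alpha_\ell(\cdot,l_i,u_i)=\ell(\cdot,\tilde y_i)$. Summing gives (3), and the same argument applies to $J_0$. ∎

One could replace $dt$ in the average loss by any probability measure $\mu$ on $[0,1]$. This family includes midpoint labels and the endpoint average.

**Proposition 3.5 (Uniqueness).** *Suppose that (3) holds for minimizers of the $\mu$-averaged loss, for every sample, every convex class and every loss satisfying Assumption 1. Then $\mu$ is uniform.*

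The proof is in Appendix B.2.

## 4 Main results

We first give the generalization bound, then a matching lower bound, and finally the combination with smoothness.

**Theorem 4.1 (Generalization bound).** *Let $\mathcal F$ be convex. With probability at least $1-\delta$, every minimizer $\hat f$ of (2) satisfies*

$$
\operatorname{err}(\hat f)\le\underbrace{\mathrm{OPT}+2\varepsilon_n}_{(a)}+\underbrace{\frac1n\sum_iJ(w_i)}_{(b)}.
$$

*In the realizable setting, $\operatorname{err}(\hat f)\le\varepsilon_n+\frac1n\sum_iJ_0(w_i)$. Both bounds remain valid if the intervals are replaced by any others that contain the labels, even ones computed from the whole sample.*

*Proof.* Apply Theorem 3.4 with $\tilde y_i=y_i$ and with $g$ an optimal hypothesis, taking $g=f^*$ in the realizable setting. Then use (1), which does not depend on the intervals. ∎

**Interpretation.**

(a) The first part is the usual guarantee for learning from exact labels.

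(b) The second part is the price of the intervals. It can be computed from the data, and its mean is $\mathbb E[J(W)]$. For absolute error, this is $\frac12\mathbb E[W]$.

A nonconvex class can be replaced by its convex hull. This preserves the Rademacher complexity and any Lipschitz bound, and it does not increase $\mathrm{OPT}$.

In the realizable setting, we may also minimize (2) over only those hypotheses that lie inside all training intervals. This set is convex and contains $f^*$, so the same proof applies. The output is then also a projection minimizer and keeps the earlier guarantees for that method, including consistency under a small ambiguity degree.

**Theorem 4.2 (Lower bounds).** *Fix $w>0$. The following hold for every sample size $n$, and learners may be randomized.*

1. *For every $0\le P<J(w)$, there are $c>0$ and a bounded convex class of constants such that every learner, with arbitrary outputs, has*
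$$
\mathbb E[\operatorname{err}(\hat f)]\ge\mathrm{OPT}+P\cdot\Pr(W=w)+c
$$
*on some distribution with $W\in\{0,w\}$. The class, $c$ and $B$ do not depend on $n$.*
2. *For every $P<J_0(w)$, there is a bounded convex class on a finite domain, independent of $n$, such that every learner with outputs in the class has $\mathbb E[\operatorname{err}(\hat f)]>P$ on some realizable distribution with $W=w$.*
3. *If $\psi$ is even, every learner has $\mathbb E[\operatorname{err}(\hat f)]\ge\psi(w/2)$ for some constant target with all intervals equal to $[0,w]$.*

The proof is in Appendix B.3.

**Interpretation.** Consider any distribution-free guarantee of the form $\mathrm{OPT}+\mathbb E[P(W)]+o(1)$ with $P(0)=0$. Part 1 forces $P(w)\ge J(w)$ at every width, so $J$ is the exact price. Part 2 does the same for $J_0$ among realizable learners that stay in the class. For the $L_p$ loss with $p>2$, no agnostic price can depend on the width alone. It must also depend on a quantity such as $B$.

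We now turn to smoothness. Let $\ell$ be the absolute loss and let each $x$ have a fixed interval $[l_x,u_x]$. Pukdee et al. (2025) define the reduced endpoints

$$
\bar l(x)=\sup_{x'}\{l_{x'}-m\|x-x'\|\},\qquad \bar u(x)=\inf_{x'}\{u_{x'}+m\|x-x'\|\},
$$

where $x'$ ranges over the support. They also define $\Gamma(\tau)=\mathbb E[1/q_\tau(X)]$, where

$$
q_\tau(x)=\min\Big\{\Pr\big(l_X-m\|x-X\|\ge\bar l(x)-\tau\big),\ \Pr\big(u_X+m\|x-X\|\le\bar u(x)+\tau\big)\Big\}.
$$

Write $\overline W=|\bar u(X)-\bar l(X)|$. For an $m$-Lipschitz class, their realizable bound and the large-sample form of their agnostic bound are

$$
\mathbb E[\overline W]+\tau+O\big(\Gamma(\tau)/\sqrt n\big)\qquad\text{and}\qquad \mathrm{OPT}+\mathbb E[\overline W]+2\tau+2\,\mathrm{OPT}\cdot\Gamma(\tau). \tag{4}
$$

We run (2) on the empirical reduced intervals, whose endpoints are

$$
\hat l_i=\max_j\{l_j-m\|x_i-x_j\|\},\qquad \hat u_i=\min_j\{u_j+m\|x_i-x_j\|\}.
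$$

If $\hat l_i>\hat u_i$, we replace both by their mean.

**Theorem 4.3 (Generalization bound with smoothness).** *Let $\mathcal F$ be convex and $n\ge2$. Fix $\tau,\tau'>0$ and $\delta\in(0,1/4)$. The following hold with probability at least $1-4\delta$.*

1. *If $f^*$ is $m$-Lipschitz, whether or not it belongs to $\mathcal F$, then*
$$
\operatorname{err}(\hat f)\le\mathrm{OPT}+\frac12\mathbb E[\overline W]+\tau+\frac{B\ln(2/\delta)}{n-1}\,\Gamma(\tau)+5\varepsilon_n.
$$
2. *If $\mathcal F$ is $m$-Lipschitz and $f^*$ is arbitrary, the same bound holds with $2\tau'+2\,\mathrm{OPT}\cdot\Gamma(\tau')$ added.*

The proof is in Appendix B.4.

**Interpretation.** Compared with (4), the width term is halved in both settings, and $\Gamma$ no longer multiplies the estimation error. The factor $\frac12$ is optimal by Theorem 4.2(3), where $\overline W=w$ and $\Gamma=1$. In part 1, the same $\hat f$ also satisfies Theorem 4.1 with the original widths, since reducing an interval only shortens it. It therefore keeps a guarantee when $\Gamma$ is large or infinite.

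## 5 Learning from intervals using an ensemble

A point of the convex hull may require many hypotheses. Pukdee et al. (2025) observed that their pseudo-label method improves with the number $k$ of hypotheses that it uses. In this section, we determine how much a combination of $k$ hypotheses can achieve. The class $\mathcal F$ is now arbitrary, and we begin with absolute error.

Let $[z]_i$ be the point of $[l_i,u_i]$ closest to $z$. Define the empirical projection loss and the disagreement inside the intervals by

$$
\hat\pi(f)=\frac1n\sum_i\big|f(x_i)-[f(x_i)]_i\big|,\qquad \hat d(f,g)=\frac1n\sum_i\big|[f(x_i)]_i-[g(x_i)]_i\big|.
$$

We train $k+1$ hypotheses with the **diverse projection** objective

$$
\min_{f_0,\dots,f_k\in\mathcal F}\ \sum_{j}\hat\pi(f_j)-\frac1k\sum_{j<j'}\hat d(f_j,f_{j'}). \tag{5}
$$

For $g\in\mathcal F$, let

$$
S_j(g)=\frac1k\sum_{j'\ne j}\Big(\hat\pi(f_{j'})-\hat\pi(g)+\hat d(f_{j'},g)\Big).
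$$

We discard an index $j$ with the smallest $S_j(f_j)$ and output the mean $\hat f$ of the other $k$ hypotheses. Set

$$
\kappa_k=\frac{\lfloor(k+1)^2/4\rfloor}{\binom{k+1}2}=\begin{cases}\frac12+\frac1{2k},&k\text{ odd},\\[2pt] \frac12+\frac1{2(k+1)},&k\text{ even}.\end{cases}
$$

**Theorem 5.1.** *For the absolute loss, any class $\mathcal F$ and any $k\ge1$, with probability at least $1-\delta$,*

$$
\operatorname{err}(\hat f)\le\mathrm{OPT}+\kappa_k\cdot\frac1n\sum_iw_i+2\varepsilon_n.
$$

*It is enough that (5) cannot be improved by changing a single hypothesis.*

**Proposition 5.2.** *For every $k\ge1$ and $w>0$, there is a class of $k+1$ hypotheses with the following property. For every $n$ and every learner that outputs a convex combination of at most $k$ of them, there is a realizable distribution with $W=w$ on which $\operatorname{err}(\hat f)=\kappa_kw$ with probability at least $1/(k+1)$.*

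The proofs are in Appendix B.5. Thus the full width is unavoidable for a single hypothesis from a nonconvex class, while two hypotheses already reduce the price to two thirds. The diversity reward matters: in the first example of Proposition 2.1, all projection minimizers coincide, so combining them gains nothing.

### 5.1 A midrange ensemble for the realizable setting

For $p>3$, Theorem 4.2(2) shows that no convex combination attains $(w/2)^p$. A nonlinear combination does. Let $k\ge2$. Among the hypotheses that lie inside all training intervals, choose $f_1,\dots,f_k$ to maximize the mean spread

$$
\frac1n\sum_i\big(\max_jf_j(x_i)-\min_jf_j(x_i)\big),
$$

and output $\hat f=\frac12(\max_jf_j+\min_jf_j)$. This predictor does not depend on the loss.

**Theorem 5.3.** *If $f^*\in\mathcal F$ and $\psi$ is even, then with probability at least $1-\delta$,*

$$
\operatorname{err}(\hat f)\le\frac1n\sum_i\psi(w_i/2)+\frac{GB}{k+1}+k\varepsilon_n.
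$$

The proof is in Appendix B.6. If $\varepsilon_n\to0$, taking $k$ of order $\varepsilon_n^{-1/2}$ makes the last two terms vanish. This matches Theorem 4.2(3) and completes the table in Section 1.1. By Proposition 3.2, the gain from leaving the convex hull is exponential in $p$.

## 6 Conclusion

We determined the worst-case price of interval targets as a function of their width. For convex classes, it is the Jensen gap of the loss, and uniform averaging attains it. For absolute error, the price falls from the full width for one hypothesis to half the width for a convex class, and we found its exact value for every ensemble size. It would be interesting to know whether an ordinary loss function is still optimal when labels are vectors constrained to general convex sets.

## References

- S. Alkaee Taleghan, Y. Koo, A. P. Barrett and F. Banaei-Kashani. Uncertainty-aware learning from multi-expert interval targets. arXiv:2610.00102, 2026.
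- M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Computational Geometry*, 2008.
- V. Cabannes, A. Rudi and F. Bach. Structured prediction with partial labelling through the infimum loss. *ICML*, 2020.
- X. Cheng, Y. Cao, X. Li, B. An and L. Feng. Weakly supervised regression with interval targets. *ICML*, 2023.
- M. Egozcue, L. Fuentes García, W.-K. Wong and R. Zitikis. The smallest upper bound for the $p$th absolute central moment of a class of random variables. *The Mathematical Scientist*, 2012.
- J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.
- D. Krieg and M. Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.
- M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, second edition. MIT Press, 2018.
- M. Plotkin. Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 1960.
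- R. Pukdee, Z. Ke and C. Gupta. Learning from interval targets. *NeurIPS*, 2025. arXiv:2510.20925.

## A Limitations

Our optimality statements concern worst-case guarantees in terms of interval widths. Another method can be better on a particular distribution, especially when the process that generates the intervals is known. The ensemble objectives are nonconvex, and we make no running-time claim for them. This work is theoretical and contains no experiments.

## B Additional proofs

### B.1 Proof of Proposition 3.2

Let $Z$ equal $a$ with probability $1-t$ and $a+w$ with probability $t$. Write $\nu$ for its mean and $\sigma^2=t(1-t)w^2$ for its variance. For $p\le2$, concavity and subadditivity of $r\mapsto r^{p/2}$ give

$$
\mathbb E|Z|^p-|\nu|^p\le(\nu^2+\sigma^2)^{p/2}-|\nu|^p\le\sigma^p\le(w/2)^p. \tag{6}
$$

Equality holds throughout at $(a,t)=(-w/2,1/2)$. For $p<2$, it holds only there, since it requires $t=1/2$ and $\nu=0$.

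For $p>2$, $a>0$ and $t=1/2$, the gap is at least $p(p-1)a^{p-2}w^2/8$, which is unbounded in $a$.

The identity $J_0(w)=c_pw^p$ is immediate. The choices $t=1/2$ and $t=1/(p+1)$ give $c_p\ge2^{-p}$ and $c_p\ge1/(e(p+1))$.

Now take $w=1$ and $\nu=0$. With $v=t(1-t)$, we have $\mathbb E|Z|^3=v(1-2v)\le1/8$. Monotonicity of $L_p$ norms gives $c_p\le2^{-p}$ for $p\le3$. Finally, at $t=(1+h)/2$,

$$
\mathbb E|Z|^p=2^{-p-1}(1-h^2)\big[(1+h)^{p-1}+(1-h)^{p-1}\big]=2^{-p}\Big(1+\frac{p(p-3)}2h^2+O(h^4)\Big).
$$

Hence $c_p>2^{-p}$ for $p>3$. ∎

### B.2 Proof of Proposition 3.5

Take one sample with interval $[0,1]$ and the class of constants in $[0,1]$. Apply (3) with $g=\tilde y\in\{0,1\}$. Every minimizer $z\in[0,1]$ of $\int\psi(z-t)\,d\mu(t)$ must then satisfy

$$
\max\{\psi(z),\psi(z-1)\}\le J(1). \tag{7}
$$

**Step 1: $\mu$ has constant density on each open half of the interval.** Let $\phi$ be smooth with compact support in $(-\frac12,0)\cup(0,\frac12)$, and let $\psi_\epsilon(r)=|r|^{3/2}+\epsilon\phi(r)$. For small $|\epsilon|$, this loss satisfies Assumption 1, because the second derivative of $|r|^{3/2}$ has a positive lower bound on the support of $\phi$.

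Consider the expression in the definition of $J(1)$ as a function of $(a,t)$. For $\epsilon=0$, it is continuous and tends to zero uniformly in $t$ as $|a|\to\infty$. By (6), its unique maximizer is $(-\frac12,\frac12)$.

The perturbation does not change the expression in a neighborhood of that point, since $\phi$ vanishes near $0$ and $\pm\frac12$. Outside this neighborhood, the expression is bounded away from its maximum and changes by at most $2|\epsilon|\|\phi\|_\infty$. Thus $J(1)=2^{-3/2}=\psi_\epsilon(\pm\frac12)$ for all small $|\epsilon|$.

Now (7) forces $z=\frac12$, so $\int\psi_\epsilon'(\frac12-t)\,d\mu(t)=0$ for all small $|\epsilon|$. It follows that $\int\phi'(\frac12-t)\,d\mu(t)=0$ for every such $\phi$. Hence $\mu$ has zero distributional derivative on $(0,\frac12)$ and on $(\frac12,1)$. It therefore has constant densities $b_-$ and $b_+$ there.

**Step 2: both densities equal one.** Let $\psi(r)=|r|/2-hr$ with $|h|$ small. Linear terms do not affect Jensen gaps, so $J(1)=1/4$. A minimizer $z_h$ is a $(\frac12+h)$-quantile of $\mu$, and (7) gives

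$$
1-\frac1{2+4h}\le z_h\le\frac1{2-4h}.
$$

Thus $z_h=\frac12+h+O(h^2)$. For small $h>0$, there is no atom at $z_h$, so

$$
\tfrac12+h=\mu\big([0,\tfrac12]\big)+b_+\big(h+O(h^2)\big).
$$

This gives $b_+=1$. Taking $h<0$ gives $b_-=1$ in the same way. The two open halves carry all the mass, so $\mu$ is uniform. ∎

### B.3 Proof of Theorem 4.2

For $t\in[0,1]$, let $V$ equal $w$ with probability $1-t$ and $0$ with probability $t$. Define the convex function $H(z)=\mathbb E[\psi(z-V)]$.

**Part 1.** Choose $a,t$ such that

$$
\gamma:=(1-t)\psi(a)+t\psi(a+w)-\psi(a+tw)>P,
$$

and let $\xi=(\gamma-P)/2$. Put $z_0=a+w$ and $Z=V+a+tw$. Then

$$
\mathbb E[Z]=z_0,\qquad|Z-z_0|\le w,\qquad H(z_0)-\mathbb E[\psi(Z-V)]=\gamma.
$$

We will add exactly labeled points that make $z_0$ the best prediction for the learner, while the comparator knows $V$ and predicts $Z$.

*Step 1: choosing the exact label.* We claim that there are $\omega\ge0$ and $b\in\mathbb R$ such that

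$$
z_0\text{ minimizes }H(z)+\omega\psi(z-b),\qquad \omega\big(\mathbb E[\psi(Z-b)]-\psi(z_0-b)\big)\le\xi. \tag{8}
$$

Let $s$ be a subgradient of $H$ at $z_0$. If $s=0$, take $\omega=0$. Suppose $s<0$; the case $s>0$ is symmetric.

Let $\psi'$ denote the right derivative, which is positive on $(0,\infty)$. For $T>w$, set $b=z_0-T$ and $\omega=|s|/\psi'(T)$. The first condition holds because $s+\omega\psi'(T)=0$. By convexity and $\mathbb E[Z]=z_0$,

$$
\mathbb E[\psi(Z-b)]-\psi(T)\le\mathbb E\big[(\psi'(Z-b)-\psi'(T))(Z-z_0)\big]\le w\big(\psi'(T+w)-\psi'(T-w)\big).
$$

The second quantity in (8) is therefore at most

$$
|s|\,w\left(\frac{\psi'(T+w)}{\psi'(T-w)}-1\right).
$$

The ratio has limit inferior $1$ as $T\to\infty$, since otherwise $\psi$ would grow exponentially. A suitable $T$ proves (8).

*Step 2: the distribution.* Let $\mathcal X=\mathbb N$, let $\mathcal F$ be the constants in $[z_0-w,z_0+w]$, and let $X$ be uniform on $\{1,\dots,N\}$. Draw $V$ once. Independently mark each input with probability $\omega/(1+\omega)$. Marked inputs have label $b$ and interval $\{b\}$. The others have label $V$ and interval $[0,w]$. Each outcome is a valid distribution with deterministic labels.

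Condition on the sample and the learner's randomness. Both $V$ and the marks of unsampled inputs retain their prior joint law. By (8), the expected loss at each unsampled input is at least

$$
A=\frac{H(z_0)+\omega\psi(z_0-b)}{1+\omega}.
$$

Hence $\mathbb E[\operatorname{err}(\hat f)]\ge(1-n/N)A$, where the expectation includes the random construction.

The constant $Z$ belongs to $\mathcal F$, so (8) also gives $\mathbb E[\mathrm{OPT}]\le A-(\gamma-\xi)/(1+\omega)$. The mean of $\Pr(W=w)$ is $1/(1+\omega)$. Altogether,

$$
\mathbb E\big[\operatorname{err}(\hat f)-\mathrm{OPT}-P\Pr(W=w)\big]\ge\frac\xi{1+\omega}-\frac{nA}N.
$$

For large $N$, this is at least $c=\xi/(2+2\omega)$. Some outcome of the construction therefore satisfies the claim.

**Part 2.** Choose a rational $t$ with

$$
H((1-t)w)=(1-t)\psi(-tw)+t\psi((1-t)w)>P,
$$

and choose $N$ such that $tN$ is an integer. Let $X$ be uniform on $N$ points, each with interval $[0,w]$. Let $\mathcal F$ consist of all $[0,w]$-valued functions with mean $(1-t)w$.

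Draw a target that equals $0$ on a uniformly random set of $tN$ points and $w$ elsewhere. It belongs to $\mathcal F$ and is independent of the sample. By Jensen's inequality, every $f\in\mathcal F$ has expected error

$$
\frac1N\sum_xH(f(x))\ge H((1-t)w)>P.
$$

**Part 3.** The constant targets $0$ and $w$ produce the same samples. For every prediction $z$, evenness and convexity give $\frac12(\psi(z)+\psi(z-w))\ge\psi(w/2)$. ∎

### B.4 Proof of Theorem 4.3

Let $\hat w_i\in[0,w_i]$ be the empirical reduced widths, and let $\hat h=\frac1{2n}\sum_i\hat w_i$. Put $\beta=\ln(2/\delta)/(n-1)$. We may assume $\Gamma(\tau)<\infty$.

**Step 1: bounding the empirical widths.** Call $i$ *covered* if each of the two events in the definition of $q_\tau(x_i)$ occurs for some sample point with index different from $i$. For a covered index, $\hat w_i\le|\bar u(x_i)-\bar l(x_i)|+2\tau$.

Given $x_i$, the probability that $i$ is not covered is at most $2e^{-(n-1)q}$, where $q=q_\tau(x_i)$. The function $qe^{-(n-1)q}$ is decreasing for $q\ge\beta$, because $\beta\ge1/(n-1)$. So this probability is at most $\delta\beta/q$ whenever $q\ge\beta$.

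Let $M$ be the fraction of indices that are uncovered and have $q_\tau(x_i)\ge\beta$. Then $\mathbb E[M]\le\delta\beta\Gamma(\tau)$. By Markov's inequality, $M\le\beta\Gamma(\tau)$ with probability at least $1-\delta$.

Define $\varphi(x)=B$ if $q_\tau(x)<\beta$, and $\varphi(x)=\min\{B,|\bar u(x)-\bar l(x)|\}$ otherwise. Then

$$
2\hat h\le\frac1n\sum_i\varphi(x_i)+2\tau+BM.
$$

Since $\Pr(q_\tau(X)<\beta)\le\beta\Gamma(\tau)$, we have $\mathbb E[\varphi(X)]\le\mathbb E[\overline W]+B\beta\Gamma(\tau)$. Hoeffding's inequality for $\varphi$ now gives, with probability at least $1-2\delta$ in total,

$$
\hat h\le\tfrac12\mathbb E[\overline W]+\tau+B\beta\Gamma(\tau)+\varepsilon_n. \tag{9}
$$

**Step 2: a Lipschitz target.** In this case $y_i\in[\hat l_i,\hat u_i]$ for every $i$. Theorem 4.1 gives $\operatorname{err}(\hat f)\le\mathrm{OPT}+\hat h+2\varepsilon_n$. Together with (9), this proves part 1.

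**Step 3: a Lipschitz class.** Let $g\in\mathcal F$ be optimal, and let

$$
d(x)=\max\{\bar l(x)-g(x),\ g(x)-\bar u(x),\ 0\}\in[0,B].
$$

We bound $d$ as in Pukdee et al. (2025, Theorem 3.6 and Proposition 3.7). If $l_{x'}-m\|x-x'\|\ge\bar l(x)-\tau'$, then the Lipschitz property of $g$ gives

$$
f^*(x')-g(x')\ge\bar l(x)-g(x)-\tau'.
$$

The upper endpoint is treated in the same way. Hence $\mathrm{OPT}\ge q_{\tau'}(x)(d(x)-\tau')$, and so $\mathbb E[d(X)]\le\tau'+\mathrm{OPT}\cdot\Gamma(\tau')$. By Hoeffding's inequality, with probability at least $1-\delta$,

$$
D:=\frac1n\sum_id(x_i)\le\tau'+\mathrm{OPT}\cdot\Gamma(\tau')+\varepsilon_n.
$$

We have $\hat l_i\le\bar l(x_i)$ and $\hat u_i\ge\bar u(x_i)$, and merging crossed endpoints preserves both inequalities. So the point $\tilde y_i\in[\hat l_i,\hat u_i]$ closest to $g(x_i)$ is within $d(x_i)$ of it.

Theorem 3.4 gives $\frac1n\sum_i|\hat f(x_i)-\tilde y_i|\le D+\hat h$. By the triangle inequality,

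$$
\widehat{\operatorname{err}}(\hat f)\le\widehat{\operatorname{err}}(g)+2D+\hat h.
$$

Combining this with (1), (9) and the bound on $D$ proves part 2. ∎

### B.5 Proofs of Theorem 5.1 and Proposition 5.2

*Proof of Theorem 5.1.* Since $y_i\in[l_i,u_i]$, every real $z$ satisfies $|z-y_i|=|z-[z]_i|+|[z]_i-y_i|$. By the triangle inequality, for all $f,g\in\mathcal F$,

$$
\widehat{\operatorname{err}}(f)-\widehat{\operatorname{err}}(g)\le\hat\pi(f)-\hat\pi(g)+\hat d(f,g).
$$

As a function of its $j$-th hypothesis, the objective (5) equals $-S_j$ plus a constant. Thus $f_j$ maximizes $S_j$ over $\mathcal F$. For every $j$ and every $g\in\mathcal F$, we obtain

$$
\frac1k\sum_{j'\ne j}\widehat{\operatorname{err}}(f_{j'})-\widehat{\operatorname{err}}(g)\le S_j(g)\le S_j(f_j). \tag{10}
$$

When we average $S_j(f_j)$ over $j$, the projection losses cancel. Therefore

$$
\min_jS_j(f_j)\le\binom{k+1}2^{-1}\sum_{j<j'}\hat d(f_j,f_{j'}).
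$$

For numbers $v_0,\dots,v_k\in[l,u]$, let $N(t)$ count those that exceed $t$. Then

$$
\sum_{j<j'}|v_j-v_{j'}|=\int_l^uN(t)\big(k+1-N(t)\big)\,dt\le\Big\lfloor\frac{(k+1)^2}4\Big\rfloor(u-l).
$$

Applying this to $v_j=[f_j(x_i)]_i$ gives $\min_jS_j(f_j)\le\kappa_k\cdot\frac1n\sum_iw_i$.

Finally, use (10) for the discarded index and an optimal $g$, and apply (1) to each hypothesis. By convexity of the loss, the error of $\hat f$ is at most the mean error of its $k$ members. ∎

*Proof of Proposition 5.2.* Let $X$ be a uniformly random subset of $\{0,\dots,k\}$ of size $r=\lfloor(k+1)/2\rfloor$. Let $f_j(x)=w\,1[j\in x]$, and let every interval be $[0,w]$. For $j\ne j'$,

$$
\mathbb E|f_j(X)-f_{j'}(X)|=\frac{r(k+1-r)}{\binom{k+1}2}\,w=\kappa_kw.
$$

The law of the sample does not depend on which $f_j$ is the target. The learner always omits at least one index, so some fixed $j$ is omitted with probability at least $1/(k+1)$. Take $f^*=f_j$.

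Since $f_j(x)\in\{0,w\}$, the map $z\mapsto|z-f_j(x)|$ is affine on $[0,w]$. Every convex combination of the other hypotheses therefore has error exactly $\kappa_kw$. ∎

### B.6 Proof of Theorem 5.3

Let $T$ be the mean spread of $f_1,\dots,f_k$. Let $e_i$ be the distance from $y_i$ to $[\min_jf_j(x_i),\max_jf_j(x_i)]$, and let $\bar e=\frac1n\sum_ie_i$.

Adding $f^*$ to the ensemble raises the mean spread to $T+\bar e$. All $k+1$ hypotheses lie inside the training intervals. By the maximality of $T$, removing any one of them lowers the mean spread by at least $\bar e$.

At $x_i$, order their values as $v_0\le\dots\le v_k$. The decreases in spread caused by the $k+1$ possible removals sum to

$$
(v_1-v_0)+(v_k-v_{k-1})\le w_i\le B,
$$

where we used $k\ge2$. Hence $(k+1)\bar e\le B$.

Since $|\hat f(x_i)-y_i|\le\min\{w_i/2+e_i,\,B\}$, we get

$$
\widehat{\operatorname{err}}(\hat f)\le\frac1n\sum_i\psi(w_i/2)+\frac{GB}{k+1}.
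$$

The class of pointwise maxima of $k$ members of $\mathcal F$ has Rademacher complexity at most $kR_n(\mathcal F)$ (Mohri et al., 2018, Lemma 9.1). The same holds for minima, and hence for midranges. Applying (1) to the class of midranges adds at most $k\varepsilon_n$. ∎
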